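# Θ(log N) Latent Dimension Is Necessary and Sufficient for Relative Approximation of Permutation-invariant Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhou, Liang and Chen (2026) showed that DeepSets of latent dimension $\mathcal O(\log N)$ approximate every Wasserstein-stable function of $N$ points in $[0,1]^D$ to a fixed absolute error. Such a guarantee says nothing about sets that are smaller than the tolerance. We study *relative* approximation: on each input, the error must be at most $\varepsilon$ times that input's own $k$-median cost, which for $k=1$ is its spread. For small $\varepsilon$ and $N$ above a polynomial threshold, we prove that the optimal latent dimension is $\Theta_D(k^2\varepsilon^{-D}\log N)$. Allowing an additive error of $1/N$ changes it to $\Theta_D(k\varepsilon^{-D}\log N)$. One Lipschitz encoder attains each upper bound for all targets. The lower bounds hold for one explicit target, even if the encoder is designed for it. The same method shows that $k$-median clustering from pooled features needs $\Omega(k^2)$ features at any fixed approximation ratio, already on the line.

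## 1. Introduction

DeepSets (Zaheer et al., 2017) summarize an unordered set by averaging a feature map over its elements. The length of the average, called the latent dimension, limits what the model can know about its input. Exact representation requires a latent dimension linear in the set size $N$ (Wagstaff et al., 2019). Zhou et al. (2026) showed that $\mathcal O(\log N)$ suffices to approximate functions that are Lipschitz in the Wasserstein-1 metric, and asked whether their bound is necessary.

For absolute error it is not, because a smoothed histogram works for every $N$ (Section 3.2). However, an absolute tolerance ignores the geometry of the input. A histogram barely distinguishes a small object from a single point, and it cannot exploit the fact that a cloud lies near a curve. The useful accuracy is often a fraction of the input's own spread, or of the spread within its clusters. This leads to our question: *what latent dimension is needed to be accurate on every set at that set's own scale?*

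We measure scale by the $k$-median cost $q_k(\mu)$, the average distance from the elements to the best $k$ centers. Table 1 summarizes the answer.

*Table 1. Latent dimension for fixed $D$. Indyk and Price work on a planar grid of $n$ pixels.*

| Study | Error on input $\mu$ | Holds for | Latent dimension |
|---|---|---|---|
| Amir et al. (2023) | $0$ | all inputs | $2ND+1$ |
| Zhou et al. (2026) | $\mathcal O(\varepsilon^{2/(D+6)})$ | all inputs | $\mathcal O(\varepsilon^{-3D-4}\log(N+\varepsilon^{-D}))$ |
| Indyk & Price (2011) | $\varepsilon q_k(\mu)$ | all grid inputs | $\mathcal O(k\varepsilon^{-2}\log^2(n/k))$ |
| Indyk & Price (2011) | $\varepsilon q_k(\mu)$ | each grid input, with high probability | $\mathcal O(k\varepsilon^{-2}\log(n/k))$ |
| **Theorem 1** | $\varepsilon q_k(\mu)$ | all inputs | $\Theta(k^2\varepsilon^{-D}\log N)$ |
| **Theorem 2** | $\varepsilon q_k(\mu)+1/N$ | all inputs | $\Theta(k\varepsilon^{-D}\log N)$ |

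Our contributions are the following.

▷ We construct a finite-dimensional encoder that is accurate at all scales simultaneously. It needs no grid, separation or aspect-ratio assumption.

▷ We prove lower bounds that match in $N$, $k$ and $\varepsilon$. In particular, relative accuracy forces the factor $\log N$, even for $k=1$.

▷ We show that removing a small additive error costs a further factor of $k$. The cause is that a few displaced points in some clusters can hide a large change in others.

## 2. Related Work

### 2.1. Theoretical Analysis of Latent Dimension

Wagstaff et al. (2019; 2022) proved that $N$ latent coordinates are needed for universality on scalar inputs. Amir et al. (2023) showed that $2ND+1$ suffice in dimension $D$. Syed et al. (2026) use the Borsuk–Ulam theorem to prove lower bounds for target-dependent encoders when $D>1$. These lower bounds concern arbitrarily small error. Zhou et al. (2026) instead fix the error and restrict the target to be Wasserstein-stable. Their multiscale encoder detects each pair of inputs at a matched frequency, down to a fixed finest scale. We keep their function class and remove the finest scale.

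### 2.2. Summaries with Relative Error

**Coresets.** Har-Peled and Mazumdar (2004) approximate a point set to transport error $\varepsilon q_k$ using $\mathcal O(k\varepsilon^{-D}\log N)$ weighted points. Their exponential grids are placed after seeing the data, which a pooled encoder cannot do. Our hard inputs use similar grids.

**Sparse recovery.** Bounds by the input's best $k$-term error are known as instance optimality (Cohen et al., 2009). The closest earlier work is Indyk and Price (2011), who study it for the Earth Mover's Distance on a finite grid. We use their reduction to a sparse multiscale vector. Indyk and Razenshteyn (2013) save a $\log\log$ factor in the underlying tree-sparse problem. Our Lemma 4.1 gives $\mathcal O(k\varepsilon^{-2}\log n)$ measurements for all nonnegative grid inputs at once, which saves a full logarithm when $k\le n^{0.99}$. Backurs et al. (2016) obtain shorter randomized sketches, with per-input guarantees and approximation factors above one.

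**Compressive clustering.** Gribonval et al. (2021) cluster from about $k^2D$ Fourier moments, up to logarithms, with separated centers. Our quadratic lower bound concerns the problem without separation and does not apply to their setting.

## 3. Problem Setup and Theoretical Background

### 3.1. Problem Setup: Architectures and Stability

Let $\mathcal K=[0,1]^D$, and let $\mathcal P_N$ be the compact space of measures $\mu=\frac1N\sum_{i=1}^N\delta_{x_i}$ with $x_i\in\mathcal K$. Distances in $\mathcal K$, and hence $W_1$, use the maximum norm $|\cdot|$. Using the Euclidean norm changes the error parameters by at most a factor $\sqrt D$. The constants $c_D,C_D>0$ depend only on $D$.

A DeepSets model of latent dimension $m$ is
$$\mu\mapsto\rho(\Psi(\mu)),\qquad \Psi(\mu)=\int\psi\,d\mu,$$
where the encoder $\psi:\mathcal K\to\mathbb R^m$ and the decoder $\rho:\mathbb R^m\to\mathbb R$ are continuous.

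**Assumption 1** (Wasserstein Stability)**.** The target $F:\mathcal P_N\to\mathbb R$ satisfies $|F(\mu)-F(\nu)|\le W_1(\mu,\nu)$.

### 3.2. Relative Approximation

The $k$-median cost is
$$q_k(\mu)=\min_{S\subset\mathcal K,\ 1\le|S|\le k}\int\operatorname{dist}(x,S)\,d\mu(x).$$
It is continuous in $\mu$. We abbreviate $q(\mu,\nu)=q_k(\mu)+q_k(\nu)$.

**Definition.** For $\eta\ge0$, let $m^*_\eta(N,k,\varepsilon)$ be the least $m$ such that every $F$ satisfying Assumption 1 has a DeepSets model of latent dimension $m$ with
$$|F(\mu)-\rho(\Psi(\mu))|\le\varepsilon\,q_k(\mu)+\eta\qquad\text{for all }\mu\in\mathcal P_N.\tag{1}$$

Two cases illustrate this guarantee.

**Case 1: Unknown scale.** For $k=1$ and $\eta=0$, the error is a fraction of the mean absolute deviation. If the elements are scenarios in a stochastic program, the prediction becomes more accurate as the uncertainty shrinks.

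**Case 2: Unknown shape.** If the elements lie in $k$ balls of radius $\tau$, then $q_k(\mu)\le\tau$. Taking $k\asymp\tau^{-d}$ therefore handles clouds on $d$-dimensional surfaces of bounded complexity. The surface may change from one input to the next.

Upper bounds reduce to a property of the encoder alone, as proved in Appendix A.

**Proposition 3.1** (Decoding)**.** *Suppose $\psi$ is continuous and, for all $\mu,\nu\in\mathcal P_N$,*
$$\Psi(\mu)=\Psi(\nu)\ \Longrightarrow\ W_1(\mu,\nu)\le\varepsilon q(\mu,\nu)+2\eta.\tag{2}$$
*Then every $F$ satisfying Assumption 1 has a continuous decoder satisfying (1).*

Our encoders are built from hat functions. For $s\ge0$ and $v\in G_s=2^{-s}\mathbb Z^D\cap\mathcal K$, put
$$\chi_{s,v}(x)=\prod_{i=1}^D(1-2^s|x_i-v_i|)_+,\qquad I_sf=\sum_{v\in G_s}f(v)\chi_{s,v}.$$
The hats of each level sum to one. Their spans $V_s$ increase with $s$, and $I_s$ is the identity on $V_s$. If $f$ is 1-Lipschitz, then $|f-I_sf|\le2^{-s}$.

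**Remark.** Pooling the hats of level $s$ gives (2) with $\varepsilon=0$ and $\eta=2^{-s}$. This standard observation achieves absolute error $\eta$ in dimension $\mathcal O_D(\eta^{-D})$, independently of $N$.

## 4. Main Results

### 4.1. Logarithmic Width Is Necessary and Sufficient

Let $\sigma(x)=\mathbf 1-x$ be the reflection through the center of the cube. Our hard target measures asymmetry:
$$F^*(\mu)=\tfrac12W_1(\mu,\sigma_\#\mu).$$
It satisfies Assumption 1 by the triangle inequality.

**Theorem 1** (Relative Error)**.** *Let $D,k\ge1$, $0<\varepsilon\le1/52$ and $N\ge4k^3\varepsilon^{-D-1}$. Then*
$$c_D\,k^2\varepsilon^{-D}\log\frac{N\varepsilon^{D+1}}{k^3}\ \le\ m^*_0(N,k,\varepsilon)\ \le\ C_D\,k^2\varepsilon^{-D}\log N.$$
*In particular, $m_0^*=\Theta_D(k^2\varepsilon^{-D}\log N)$ when $N\ge k^6\varepsilon^{-2D-2}$. The upper bound uses one Lipschitz encoder for all targets. The lower bound holds for $F^*$, with any continuous encoder and any decoder, continuous or not.*

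**Theorem 2** (Relative Error with an Additive Floor)**.** *The conclusions of Theorem 1 hold for $m^*_{1/N}$ with the leading factor $k^2$ replaced by $k$. Moreover, for all $N,k\ge1$, $\varepsilon\in(0,1]$ and $\eta\in(0,1/2]$,*
$$m^*_\eta(N,k,\varepsilon)\le C_D\,k\,\varepsilon^{-D}\log(1/\eta).$$

Some polynomial threshold on $N$ is unavoidable, since $2ND+1$ coordinates always suffice. The theorems have three implications.

**First, the dependence on $N$.** One distant point among $N$ can contribute as much to $W_1$ as all the others together. A single input can therefore carry relevant information at about $\log N$ scales, and relative accuracy has to pay for each of them.

**Second, adaptation to intrinsic dimension.** In Case 2, Theorem 2 gives error $\tau$ with width $\mathcal O(\tau^{-d}\log(1/\tau))$. Zhou et al. (2026) discuss savings for data on a common low-dimensional manifold. Here no common manifold is needed.

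**Third, the quadratic dependence on $k$.** Accuracy at arbitrarily small scales costs an extra factor of $k$. This cost remains even for very coarse approximation, as the next result shows. It is proved in Appendix F.

**Theorem 3** (Clustering)**.** *Let $k\ge4$, $\Gamma\ge1$ and $N>2\Gamma k^4$. Let $\psi:\mathcal K\to\mathbb R^m$ be continuous. Suppose some decoder maps $\Psi(\mu)$ to $k$ centers of cost at most $\Gamma q_k(\mu)$, for every $\mu\in\mathcal P_N$. Then $m>k^2/112$. Conversely, for $\varepsilon\in(0,1]$, ratio $1+2\varepsilon$ is attainable with $m\le C_Dk^2\varepsilon^{-D}\log(2N/\varepsilon)$.*

**Proof Sketch:** The proof of Theorems 1 and 2 has four stages.

1. *One window (Sec. 4.2).* A Gaussian matrix compresses a window of consecutive scales to $\mathcal O(k\varepsilon^{-D})$ coordinates per scale.
2. *All scales (Sec. 4.3).* Each pair violating (2) is detected in a window of $\mathcal O(\log N)$ scales. All windows can share the same coordinates, at the cost of a factor $\mathcal O(k)$.
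3. *Collisions (Sec. 4.4).* For a narrow encoder, large changes in two clusters can be cancelled by fractional changes in about $k$ others. These fractional changes can be realized exactly by moving a few points.
4. *Lower bound (Sec. 4.5).* We turn such a collision into two inputs on which $F^*$ differs too much.

### 4.2. Encoding One Window of Scales

**Lemma 4.1** (Window Encoder)**.** *Let $0\le a\le b$ be integers and $\varepsilon\in(0,1]$. There is an $m_1\le C_Dk\varepsilon^{-D}(b-a+1)$, and a map $\psi_Q:\mathcal K\to\mathbb R^{m_1}$ for each closed dyadic cube $Q\subset\mathcal K$ of side $2^{-a}$, with the following properties.*

*(i) The coordinates of $\psi_Q$ lie in $V_b$ and vanish where $\operatorname{dist}(x,Q)\ge2^{-a}$.*

*(ii) Suppose probability measures $\mu,\nu$ satisfy $\int\psi_Q\,d(\mu-\nu)=0$ for all $Q$. Then every 1-Lipschitz $f$ with $|f|\le2^{-a}$ satisfies*
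$$\int f\,d(\mu-\nu)\le\frac\varepsilon2\,q(\mu,\nu)+2^{1-b}.$$
*The last term is absent if $\mu$ and $\nu$ are supported on $G_b$.*

*Proof Sketch.* Only $\mathcal O(k\varepsilon^{-D})$ hats per level lie near the optimal centers. The other hats can be given weights that grow with distance, at a total cost of $\mathcal O(\varepsilon q)$. This growth removes the usual logarithmic overhead of sparse recovery. See Appendix B.

Take $a=0$ and $b=\lceil\log_2(1/\eta)\rceil$. There is one cube, and every 1-Lipschitz $f$ can be shifted to satisfy $|f|\le1$. Kantorovich–Rubinstein duality then gives (2). By Proposition 3.1, this proves the upper bounds in Theorem 2.

### 4.3. Encoding All Scales

**Lemma 4.2** (Scale-Free Encoder)**.** *For all $N,k\ge1$ and $\varepsilon\in(0,1]$, there is a Lipschitz encoder of dimension at most $C_Dk^2\varepsilon^{-D}\log(2N/\varepsilon)$ that satisfies (2) with $\eta=0$.*

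*Proof Sketch.* A violating pair meets only $\mathcal O(k)$ cubes of its matched window. We place the codes of the cubes in general position, so that neither these cubes nor coarser windows can cancel them. Finer windows receive small weights. See Appendix C.

Together with Proposition 3.1, this proves the upper bound in Theorem 1.

### 4.4. Collisions of Narrow Encoders

The first lemma is the source of the extra factor $k$. In the application, $T_y$ describes how the latent vector responds to moving mass within a small region $y$.

**Lemma 4.3** (Absorption)**.** *Let $d,h,N\ge1$ be integers, let $m\le(h+1)d/4$, and put $Y=h+2N^{hd}+2$. For any linear maps $T_1,\dots,T_Y:\mathbb R^d\to\mathbb R^m$, there are distinct indices $y,y',y_1,\dots,y_h$ and vectors $t,t',t_1,\dots,t_h$ such that*
$$T_yt+T_{y'}t'+\sum_{i=1}^hT_{y_i}t_i=0,\qquad\|t\|_1=\|t'\|_1=\frac N8,\qquad\|t_i\|_\infty<1.$$

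*Proof Sketch.* For many $y$, some unit signal can be cancelled by a bounded correction in $h$ fixed regions. Two of these corrections are nearly equal, and we subtract them. See Appendix D.

The second lemma replaces fractional masses by whole points without changing the latent vector.

**Lemma 4.4** (Exact Rounding)**.** *Let $\psi:\mathcal K\to\mathbb R^m$ be continuous. Let $[c_l,p_l]\subset\mathcal K$ be segments and $\theta_l\in[-1,1]$, for $l=1,\dots,P$. There are $P+m$ pairs $(x_i,x_i')$, each contained in one of the segments, such that*
$$\sum_{l=1}^P\theta_l\big(\psi(p_l)-\psi(c_l)\big)=\sum_{i=1}^{P+m}\big(\psi(x_i)-\psi(x_i')\big).$$

*Proof Sketch.* The Borsuk–Ulam theorem halves a sum of increments using $m$ cuts. We iterate along the binary digits of the $\theta_l$. See Appendix E.

### 4.5. Lower Bound Analysis

Suppose a continuous $\psi$ and some $\rho$ satisfy (1) for $F^*$. Set
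$$n=\Big\lfloor\frac1{52\varepsilon}\Big\rfloor,\qquad J=\Big\lfloor\frac12\log_2\frac{N\varepsilon^{D+1}}{k^3}\Big\rfloor,\qquad d=\kappa Jn^D,$$
where the integer $1\le\kappa\le k$ is chosen below. Both $n$ and $J$ are at least one. Since $128k\kappa^2n^{D+1}J2^J\le k^3\varepsilon^{-D-1}4^J\le N$, we have
$$2kd\le\frac{2^{-J}N}{64n\kappa}.\tag{3}$$

**Step 1: Test cubes.** Let $B\subset[\frac12,1]^D$ be a cube of side $R$ with lower corner $c_0$. Its *anchors* are the points $c_0+(iR/\kappa)\mathbf 1$ for $0\le i<\kappa$. For each anchor $c$ and each $1\le j\le J$, put $R_j=2^{-j}R/\kappa$ and divide $c+[R_j,2R_j]^D$ into $n^D$ equal open cells.

This gives $d$ disjoint cells, none of which contains an anchor. Cell $\iota$ has center $p_\iota$, anchor $c_\iota$ and radius $\ell_\iota=R_j/(2n)$, so
$$|p_\iota-c_\iota|\le4n\ell_\iota,\qquad \ell_\iota\ge\frac{2^{-J}R}{2n\kappa}.\tag{4}$$
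Define $T_B:\mathbb R^d\to\mathbb R^m$ by $T_Bt=\sum_\iota t_\iota(\psi(p_\iota)-\psi(c_\iota))$.

**Step 2: A linear relation.** Let $o=\frac12\mathbf 1$. We will derive a contradiction in each of two cases.

*Case A: $\eta\le1/N$, $\kappa=\lceil k/2\rceil$ and $m<d$.* Use the single cube $B=[\frac12,1]^D$, and choose $t\in\ker T_B$ with $\|t\|_1=N/4$. Let $S$ consist of the anchors and their reflections. Since $c_0=o$, we have $|S|=2\kappa-1\le k$.

*Case B: $\eta=0$, $k\ge7$, $\kappa=\lfloor k/7\rfloor$ and $m\le(\kappa+1)d/4$.* Apply Lemma 4.3 with $h=\kappa$ to $Y$ disjoint test cubes of a common small side $R$. Concatenate the resulting $\kappa+2$ vectors into one vector $t$. Let $S$ consist of $o$, the anchors of cubes $y$ and $y'$, one point of each cube $y_i$, and all their reflections. Then $|S|\le6\kappa+1\le k$.

In both cases $\sum_\iota t_\iota(\psi(p_\iota)-\psi(c_\iota))=0$, where the sum has $P\le kd$ terms, and $m\le kd$. Round each entry of $t$ toward zero to obtain $\bar t$. Every cell with $\bar t_\iota\ne0$ has its anchor in $S$, and every cube involved meets $S$. By (3),
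$$N/8\le N/4-2d\le\|\bar t\|_1\le N/4.$$
Put $r=P+m\le2kd$ and $\Sigma=\sum_\iota|\bar t_\iota|\ell_\iota$. Then (3) and (4) give
$$\Sigma\ge\frac{2^{-J}RN}{16n\kappa}\ge4rR.\tag{5}$$

**Step 3: Two inputs with the same code.** Form a list of pairs $(x_i,x_i')$. For each $\iota$, include $|\bar t_\iota|$ copies of $(p_\iota,c_\iota)$ if $\bar t_\iota>0$, and of $(c_\iota,p_\iota)$ if $\bar t_\iota<0$. Then add the $r$ pairs that Lemma 4.4 provides for $\theta=t-\bar t$. The list has $M\le N/2$ pairs, and $\sum_i\psi(x_i)=\sum_i\psi(x'_i)$. Define $\mu,\nu\in\mathcal P_N$ by
$$N\mu=\sum_i(\delta_{x_i}+\delta_{\sigma x_i})+(N-2M)\delta_o,\qquad N\nu=\sum_i(\delta_{x'_i}+\delta_{\sigma x_i})+(N-2M)\delta_o.$$
Then $\Psi(\mu)=\Psi(\nu)$ and $F^*(\mu)=0$.

**Step 4: Comparing the errors.** The function $f(x)=\sum_\iota\operatorname{sgn}(\bar t_\iota)(\ell_\iota-|x-p_\iota|)_+$ is 1-Lipschitz, because the cells are disjoint. It vanishes at the anchors and on $[0,\frac12]^D$. Testing $\sigma_\#\nu-\nu$ against $f$ and using (5),
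$$F^*(\nu)\ge\frac1{2N}\sum_i\big(f(x_i)-f(x'_i)\big)\ge\frac{\Sigma-rR}{2N}\ge\frac{3\Sigma}{8N}.$$
The set $S$ is symmetric and contains $o$. Hence (4) and (5) give
$$q(\mu,\nu)\le\frac1N\sum_i\big(3\operatorname{dist}(x_i,S)+\operatorname{dist}(x'_i,S)\big)\le\frac{12n\Sigma+4rR}N\le\frac{13n\Sigma}N.$$
The model has the same output on $\mu$ and $\nu$, so (1) implies $F^*(\nu)\le\varepsilon q(\mu,\nu)+2\eta$. Since $13n\varepsilon\le1/4$, we obtain
$$\eta\ge\frac{\Sigma}{16N}\ge\frac{2^{-J}R}{256n\kappa}>0.$$
This rules out Case B. In Case A we have $R=\frac12$ and $512n\kappa2^J<10k2^J/\varepsilon\le N$. Thus $\eta>1/N$, which rules out Case A.

Consequently $m\ge\lceil k/2\rceil Jn^D$ whenever $\eta\le1/N$. This is the lower bound of Theorem 2, and also that of Theorem 1 for $k\le6$. For $\eta=0$ and $k\ge7$, we get $m>\frac14\kappa(\kappa+1)Jn^D$ with $\kappa=\lfloor k/7\rfloor$. This completes the proof of Theorems 1 and 2. ∎

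## 5. Conclusion

When the error is measured at each input's own scale, the latent dimension of DeepSets for Wasserstein-stable functions is $\Theta_D(k^2\varepsilon^{-D}\log N)$. The factor $k\varepsilon^{-D}\log N$ pays for the cells that one input can occupy around its centers. The remaining factor $k$ is the cost of serving arbitrarily small clusters at unknown locations with one fixed encoder. Appendix G discusses limitations.

# Appendices

## A. Proof of Proposition 3.1

Put $e(\mu)=\varepsilon q_k(\mu)+\eta$. On the compact set $Z=\Psi(\mathcal P_N)$, define
$$g_-(z)=\max_{\Psi(\mu)=z}\big(F(\mu)-e(\mu)\big),\qquad g_+(z)=\min_{\Psi(\mu)=z}\big(F(\mu)+e(\mu)\big).$$
By compactness, $g_-$ is upper semicontinuous and $g_+$ is lower semicontinuous. Assumption 1 and (2) give $g_-\le g_+$. Hahn's insertion theorem states that, on a metric space, a continuous function lies between any such pair. Extend this function from $Z$ to $\mathbb R^m$ by Tietze's theorem. The extension satisfies (1). ∎

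## B. Proof of Lemma 4.1

We first prove a weighted null-space bound. The width calculation is of the kind in Chandrasekaran et al. (2012), and growing weights appear in Rauhut and Ward (2016).

**Lemma B.1.** *Let $K\ge1$. Let $\mathcal W$ be a finite nonempty family of vectors, all of the same length, with entries in $\{0\}\cup[1,\infty)$ and with $\sum_ie^{-w_i^2/2}\le K$. There is a matrix $A$ with $m_1=\lceil1+8K+4\log(2|\mathcal W|)\rceil$ rows such that*
$$\|z\|_1\le2\sum_iw_i|z_i|\qquad\text{for all }z\in\ker A,\ w\in\mathcal W.$$

*Proof.* We use Gordon's theorem (1988), combined with Gaussian concentration, in the following form. Let $A$ have $m_1$ rows and independent standard Gaussian entries. Let $E$ be a nonempty closed subset of the unit sphere, and put $\omega(E)=\mathbb E\sup_{z\in E}\langle g,z\rangle$ for a standard Gaussian vector $g$. Then for $u>0$,
$$\mathbb P\Big[\min_{z\in E}\|Az\|_2\le\sqrt{m_1-1}-\omega(E)-u\Big]\le e^{-u^2/2}.$$

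Let $E_w$ be the set of unit vectors with $\sum_iw_i|z_i|\le\sqrt K$. For $z\in E_w$,
$$\langle g,z\rangle\le\sqrt K+\Big(\sum_i(|g_i|-w_i)_+^2\Big)^{1/2}.$$
If $\varphi$ is the Gaussian density, then
$$\mathbb E(|g_i|-w_i)_+^2=2\int_0^\infty x^2\varphi(x+w_i)\,dx\le e^{-w_i^2/2}.$$
Hence $\omega(E_w)\le2\sqrt K$ whenever $E_w$ is nonempty. Take $u=\sqrt{2\log(2|\mathcal W|)}$, so that $\sqrt{m_1-1}\ge2\sqrt K+u$. By a union bound, some $A$ has a kernel that misses every $E_w$.

For $z\in\ker A$, this means $\sqrt K\|z\|_2\le\sum_iw_i|z_i|$. At most $K$ weights vanish, so those coordinates contribute at most $\sqrt K\|z\|_2$ to $\|z\|_1$. The others contribute at most $\sum_iw_i|z_i|$. ∎

**Step 1: The encoders.** Call $(s,v)$ a node if $a\le s\le b$ and $v\in G_s$. Assign each node to one cube $Q$ containing $v$. Put $\Lambda=56/\varepsilon$. For each $U\subset Q\cap G_b$ with $1\le|U|\le2k$, define weights on the nodes of $Q$ by
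$$w^U_{s,v}=\begin{cases}0,&\operatorname{dist}(v,U)\le\Lambda2^{-s},\\[2pt] \sqrt{2^s\operatorname{dist}(v,U)/\Lambda},&\text{otherwise.}\end{cases}$$
There are at most $(2^{b-a}+1)^{2kD}$ such sets $U$. Each satisfies
$$\sum_{s,v}e^{-(w^U_{s,v})^2/2}\le e^{1/2}\sum_{s=a}^b\sum_{y\in U}\sum_{v\in2^{-s}\mathbb Z^D}e^{-2^s|v-y|/(2\Lambda)}\le C_Dk\Lambda^D(b-a+1).$$
Lemma B.1 gives a matrix $A_Q$ with the required number of rows. Define $\psi_Q(x)=A_Q\big(2^{-s}\chi_{s,v}(x)\big)_{s,v}$, where $(s,v)$ ranges over the nodes of $Q$. Property (i) follows.

**Step 2: Bounding the coefficients.** Let $\mu,\nu$ be as in (ii), and put $z_{s,v}=2^{-s}\int\chi_{s,v}\,d(\mu-\nu)$. Let $S$ be the union of optimal center sets for $\mu$ and $\nu$. Then $|S|\le2k$ and
$$\int\operatorname{dist}(x,S)\,d(\mu+\nu)\le q(\mu,\nu).\tag{6}$$
For each $Q$, clip the points of $S$ coordinatewise into $Q$ and round them to $Q\cap G_b$. The resulting set $U_Q$ satisfies $\operatorname{dist}(v,U_Q)\le\operatorname{dist}(v,S)+2^{-b}$ for $v\in Q$. Give the nodes of $Q$ the weights $w=w^{U_Q}$.

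Suppose $\chi_{s,v}(x)>0$ and $w_{s,v}>0$. Then
$$\Lambda2^{-s}<\operatorname{dist}(v,U_Q)\le\operatorname{dist}(x,S)+2^{1-s}.$$
Since $\Lambda\ge4$, this gives $\operatorname{dist}(v,U_Q)\le2\operatorname{dist}(x,S)$. With $\tau=2\operatorname{dist}(x,S)/\Lambda$, it follows that $2^{-s}<\tau$ and $2^{-s}w_{s,v}\le\sqrt{2^{-s}\tau}$. The hats of each level sum to one, so
$$\sum_{s,v}2^{-s}w_{s,v}\chi_{s,v}(x)\le\sum_{s:\,2^{-s}<\tau}\sqrt{2^{-s}\tau}\le\frac7\Lambda\operatorname{dist}(x,S).$$
The restriction of $z$ to the nodes of $Q$ lies in $\ker A_Q$. Summing Lemma B.1 over $Q$ and using (6),
$$\|z\|_1\le2\sum_{s,v}w_{s,v}|z_{s,v}|\le\frac{14}\Lambda q(\mu,\nu)=\frac\varepsilon4q(\mu,\nu).$$

**Step 3: Expanding the test function.** Since $I_sI_{s-1}=I_{s-1}$,
$$f=I_af+\sum_{s=a+1}^bI_s(f-I_{s-1}f)+(f-I_bf).$$
Each hat of level $s$ in this expansion has a coefficient of size at most $2^{1-s}$. The remainder is bounded by $2^{-b}$ and vanishes on $G_b$. Thus $\int f\,d(\mu-\nu)\le2\|z\|_1+2^{1-b}$, without the last term for measures on $G_b$. ∎

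## C. Proof of Lemma 4.2

Reusing coordinates periodically across scales goes back to Assouad (1983). Put $L=\lceil\log_2(8N/\varepsilon)\rceil$. For $j\ge0$, define the compact set
$$\mathcal B_j=\big\{(\mu,\nu)\in\mathcal P_N^2:\ 2^{-(j+1)L}\le W_1(\mu,\nu)\le2^{-jL},\ \ W_1(\mu,\nu)\ge\varepsilon q(\mu,\nu)\big\}.$$
It suffices to separate every pair in every $\mathcal B_j$. Let $\psi_{j,Q}$ be the maps of Lemma 4.1 for
$$a_j=\max\{0,(j-1)L\},\qquad b_j=(j+2)L.$$
Pad them with zeros to a common dimension $m_1\le C_Dk\varepsilon^{-D}L$.

**Step 1: The matched window detects the pair.** Let $(\mu,\nu)\in\mathcal B_j$. Write $\lambda=\mu-\nu$, $W=W_1(\mu,\nu)$ and $H=2^{-a_j}$. Either $H=1$ or $H\ge NW/\varepsilon$.

Replacing the ground metric by $\min\{|x-y|,H\}$ leaves $W$ unchanged. This is clear if $H=1$. Otherwise, recall that optimal transport within $\mathcal P_N$ is attained by a matching. Any matching with a truncated edge costs at least $H/N\ge W$.

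Duality for the truncated metric therefore gives a 1-Lipschitz $f$ with $|f|\le H$ and $\int f\,d\lambda=W$. If all the vectors $\int\psi_{j,Q}\,d\lambda$ vanished, Lemma 4.1 would give $W\le W/2+2^{1-L}W\le3W/4$. So at least one of them is nonzero.

**Step 2: Few cubes are active.** By (6), every atom of $\mu$ and $\nu$ lies within $\min\{1,NW/\varepsilon\}\le H$ of a set of at most $2k$ points. Put $K_0=2k\cdot5^D$. Then at most $K_0$ cubes $Q$ have $\int\psi_{j,Q}\,d\lambda\ne0$. Likewise, at most $K_0$ vertices $v\in G_{a_j}$ have $\int\chi_{a_j,v}\,d\lambda\ne0$.

**Step 3: Adding one window.** Put $m_2=K_0(m_1+1)$. We inductively construct maps $\Phi_j:\mathcal K\to\mathbb R^{m_2}$ of the form
$$\Phi_j=\Phi_{j-3}+\Delta_j,\qquad\Delta_j=\theta_j\sum_QB_{j,Q}\psi_{j,Q},$$
with $\Phi_j=0$ for $j<0$. Here $\theta_j>0$, and each $B_{j,Q}$ is an $m_2\times m_1$ matrix.

For $j\ge3$ we have $b_{j-3}=a_j$. Hence the coordinates of $\Phi_{j-3}$ always lie in $V_{a_j}$, and
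$$\int\Phi_{j-3}\,d\lambda=\sum_{v\in G_{a_j}}\Phi_{j-3}(v)\int\chi_{a_j,v}\,d\lambda.$$
For a pair in $\mathcal B_j$, Step 2 places this vector in a subspace spanned by at most $K_0$ of the vectors $\Phi_{j-3}(v)$. There are finitely many such subspaces.

Choose the $B_{j,Q}$ so that the columns of any $K_0$ or fewer of them are linearly independent modulo each of these subspaces. Since $m_2=K_0m_1+K_0$, independent Gaussian matrices have this property almost surely. Steps 1 and 2 now show that $\int\Phi_j\,d\lambda\ne0$ on $\mathcal B_j$, for any $\theta_j>0$.

Choose $\theta_j$ so small that the supremum norm and the Lipschitz constant of $\Delta_j$ are at most $2^{-j-2}\min\{1,\gamma_0,\dots,\gamma_{j-1}\}$. Then set
$$\gamma_j=\min_{\mathcal B_j}\Big\|\int\Phi_j\,d\lambda\Big\|_2>0,$$
with $\gamma_j=1$ if $\mathcal B_j$ is empty.

**Step 4: Passing to the limit.** Let $\psi$ be the concatenation of the three series $\sum_{j\equiv i\ (\mathrm{mod}\ 3)}\Delta_j$, for $i=0,1,2$. They converge uniformly to Lipschitz maps. For a pair in $\mathcal B_j$, consider the series containing $\Delta_j$. Its terms up to $j$ contribute a vector of norm at least $\gamma_j$. Since $W\le1$, its later terms contribute at most $\gamma_j/4$. Hence $\Psi(\mu)\ne\Psi(\nu)$. The dimension is $3m_2\le C_Dk^2\varepsilon^{-D}L$. ∎

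## D. Proof of Lemma 4.3

The averaging step is the leverage-score argument of Cohen et al. (2015).

**Step 1: Choosing the $h$ fixed indices.** Draw distinct indices $y_0,\dots,y_h$ uniformly at random. Let $\Pi$ be the orthogonal projection onto the kernel of the block matrix $[T_{y_0},\dots,T_{y_h}]$. Then
$$\operatorname{tr}\Pi\ge(h+1)d-m\ge\tfrac34(h+1)d.$$
By exchangeability, the diagonal block $\Pi_{00}$ has expected trace at least $3d/4$. Fix $y_1,\dots,y_h$ for which the conditional expectation is also at least $3d/4$. Since $\operatorname{tr}\Pi_{00}\le d$, at least half of the remaining choices of $y_0$ have $\operatorname{tr}\Pi_{00}\ge d/2$. Call these choices good. There are at least $N^{hd}+1$ of them.

**Step 2: Bounded corrections.** For a good index $y$, some coordinate vector $e$ in block zero has $\langle\Pi e,e\rangle\ge1/2$. The kernel vector $\Pi e$ has all entries in $[-1,1]$, and its block zero has $\ell_1$ norm at least $1/2$. Rescaling gives vectors $u_y$ and $v_y=(v_{y,1},\dots,v_{y,h})$ with
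$$T_yu_y+\sum_{i=1}^hT_{y_i}v_{y,i}=0,\qquad\|u_y\|_1=1,\qquad\|v_y\|_\infty\le2.$$

**Step 3: Cancellation.** Divide $[-2,2]^{hd}$ into $N^{hd}$ boxes of side $4/N$. Two good indices $y\ne y'$ have $v_y$ and $v_{y'}$ in the same box. Take
$$t=\tfrac N8u_y,\qquad t'=-\tfrac N8u_{y'},\qquad t_i=\tfrac N8(v_{y,i}-v_{y',i}).$$
These vectors satisfy the required relation, and $\|t_i\|_\infty\le1/2$. ∎

## E. Proof of Lemma 4.4

We adapt the splitting arguments of Hobby and Rice (1965) and Stromquist and Woodall (1985). Let $A_r$ be the set of sums of $r$ increments $\psi(x)-\psi(x')$, where each pair lies in one of the segments. The sets $A_r$ are compact and increasing.

**Step 1: Halving.** We claim that $z\in A_r$ implies $z/2\in A_{\lfloor(r+m)/2\rfloor}$. Follow $\psi$ along the $r$ subsegments in turn, translating the resulting paths so that they join. This gives a continuous $\gamma:[0,1]\to\mathbb R^m$ with $\gamma(1)-\gamma(0)=z$.

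For $u=(u_0,\dots,u_m)$ on the unit sphere, put $\tau_i=\sum_{l<i}u_l^2$. The map
$$u\mapsto\sum_{i=0}^m\operatorname{sgn}(u_i)\big(\gamma(\tau_{i+1})-\gamma(\tau_i)\big)\in\mathbb R^m$$
is continuous and odd. By the Borsuk–Ulam theorem, it has a zero.

The corresponding $m$ cuts and the $r-1$ joins divide the path into at most $r+m$ pieces, each with increment in $A_1$. The positive and negative pieces have equal sums, so both sums are $z/2$. One of the two classes has at most $(r+m)/2$ pieces, which proves the claim.

**Step 2: Binary expansion.** After exchanging endpoints where needed, assume $\theta_l\ge0$. Put $z_l=\psi(p_l)-\psi(c_l)$. For dyadic $\theta_l\in[0,1)$, we show $\sum_l\theta_lz_l\in A_{P+m}$ by induction on the number of binary digits. The case of no digits is the zero vector.

Write $\theta_l=(\beta_l+\theta'_l)/2$, where $\beta_l\in\{0,1\}$ and $\theta_l'$ has one digit fewer. By induction, $\sum_l(\beta_l+\theta'_l)z_l\in A_{2P+m}$. Step 1 places half of this vector in $A_{P+m}$. Compactness extends the conclusion to all $\theta_l\in[0,1]$. ∎

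## F. Proof of Theorem 3

**Upper bound.** Use the encoder of Lemma 4.2. Given $\Psi(\mu)$, choose $\nu\in\mathcal P_N$ with the same code and the smallest $q_k$. Output its optimal centers. Their cost on $\mu$ is at most $q_k(\nu)+W_1(\mu,\nu)\le(1+2\varepsilon)q_k(\mu)$.

**Lower bound.** Put $\kappa=\lfloor k/4\rfloor$, and suppose $m\le\kappa(\kappa+1)/4$. Let $Y$ be as in Lemma 4.3 with $d=h=\kappa$. Place $Y+k$ segments of a small length $R$ in $\mathcal K$, at mutual distances at least $R$. Mark equally spaced points $g_0,\dots,g_\kappa$ on each, including its endpoints. Apply Lemma 4.3 to the maps $t\mapsto\sum_{i=1}^\kappa t_i(\psi(g_i)-\psi(g_0))$ of the first $Y$ segments.

Round the resulting coefficients toward zero, and form the signed measure $\lambda=\sum\bar t_i(\delta_{g_i}-\delta_{g_0})$ over segments $y$ and $y'$. The rounded coefficients have $\ell_1$ norm in $[N/8,N/4]$. So the positive and negative parts $\lambda^\pm$ have a common integer mass in $[N/16,N/4]$. They are supported on at most $2\kappa+2\le k$ points, so they have atoms $p^+\ne p^-$, respectively, of mass at least $N/(16k)$.

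Lemma 4.4 gives $r=\kappa(\kappa+2)+m\le k^2/4$ pairs on the $\kappa+2$ selected segments such that
$$\int\psi\,d\lambda+\sum_{i=1}^r\big(\psi(x_i)-\psi(x_i'))=0.$$

Choose a set $U$ of $k+1$ marked points that contains all those on $y$ and $y'$ and one on each $y_i$. This is possible because $3\kappa+2\le k+1$. Define
$$N\mu=\lambda^++\sum_i\delta_{x_i}+\pi,\qquad N\nu=\lambda^-+\sum_i\delta_{x'_i}+\pi,$$
where $\pi$ spreads the remaining points, at least $N/2$ of them, as evenly as possible over $U\setminus\{p^+,p^-\}$.

Then $\Psi(\mu)=\Psi(\nu)$. The center sets $U\setminus\{p^-\}$ and $U\setminus\{p^+\}$ show that $q_k(\mu)$ and $q_k(\nu)$ are at most $rR/N$.

The decoder returns the same $k$ centers for both inputs. The points of $U$ are $R/\kappa$-separated, so one of them is at distance at least $R/(2\kappa)$ from all these centers. That point has mass at least $1/(16k)$ under $\mu$ or $\nu$. Therefore
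$$\frac R{32k\kappa}\le\frac{\Gamma rR}N,$$
which gives $N\le2\Gamma k^4$, a contradiction. Hence $m>\kappa(\kappa+1)/4\ge k^2/112$. ∎

## G. Limitations and Future Work

**Limitations.** The results concern latent dimension in exact arithmetic. Lemma 4.2 uses rapidly decreasing weights, and we give no bound on the conditioning or computational cost of the decoder. The constants are not optimized in $D$. The quadratic lower bound uses exponentially small clusters, and Theorem 2 shows that very small scales are essential to it.

**Future Work.** Three questions remain open.

*(i) Intermediate floors.* We have not determined how $m^*_\eta$ passes from linear to quadratic in $k$ as $\eta$ decreases from $1/N$ to zero.

*(ii) Clustering alone.* Theorem 3 fixes the exponent of $k$, but leaves the optimal dependence on $N$ open.

*(iii) Several pooling rounds.* The reflection in Section 4.5 is a fooling-set device from communication complexity, whose continuous version (Abelson, 1980) allows interaction. Lemma 4.3, however, relies on a fixed encoder. It is open whether further pooling rounds can remove the extra factor of $k$.
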